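\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\J}{\mathcal J}
\newcommand{\Cad}{\mathcal C_{ad}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theenumi}{\roman{enumi}}

\title[Dither in learning-informed optimal control]{An explicit dither makes the optimal control of ReLU network informed elliptic PDEs smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the optimal control of semilinear elliptic equations and systems whose nonlinearity is a ReLU neural network. Smoothing the activation function is shown to be unsafe in general: for one fixed network and every standard smoothing, the worst admissible control is a strict local minimizer of the smoothed problems. We then prove that the nonlinearity need not be smoothed at all. There is an explicit bounded function $\omega$ such that, for every Lipschitz $\N$ that is monotone in the state and every $\delta\in(0,1]$, replacing $\N(x,y)$ by $\N(x,y+\delta\omega(x_1))$ makes the control-to-state map infinitely Fr\'echet differentiable, although all kinks remain. For ReLU networks its derivative is given by backpropagation. Monotonicity can be dropped, for bounded controls and states, if $\N$ is uniformly close to a monotone Lipschitz law, with an error small compared with $\delta$, and $\omega$ is rescaled to oscillate fast enough. The derivative bounds are then independent of the network. Under explicit parameter rules, stationary points accumulate only at $C$-stationary points of the original problem. For scalar ReLU laws, box constraints and nondegenerate data, second-order stationary points accumulate only at strongly stationary points. All results concern the undiscretized problem.
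\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
The subject of this paper is the optimal control problem
\begin{equation}\label{P}\tag{$P_f$}
\begin{aligned}
&\text{minimize}\quad J(y,u):=\tfrac12\|y-g\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2,\\
&\text{subject to}\quad -\Delta y+f(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u\in\Cad .
\end{aligned}
\end{equation}
The set $\Omega\subset\R^d$, $d\ge2$, is a bounded Lipschitz domain. State and control take values in $\R^m$, $m\ge 1$. We have $g\in L^2$ and $\alpha>0$, and $\Cad$ is a nonempty, bounded, closed and convex subset of $L^q$, where $2\le q<\infty$ and $q>d/2$. The law $f:\R^d\times\R^m\to\R^m$ is Lipschitz continuous and monotone in $y$. In learning-informed control \cite{DHP}, $f$ is replaced by a neural network $\N$ trained on data.

For $m=1$, Dong, Hinterm\"uller, Papafitsoros and V\"olkner \cite{DHPV} treated networks with the activation $\sigma(t)=\max(t,0)$. The control-to-state map is then in general only directionally differentiable, and, building on \cite{CMWC}, they obtained $B$-, weak, $C$- and strong stationarity conditions. Their theory needs a network that is monotone, or close to a monotone law in $W^{1,\infty}$.

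It also leaves a dilemma for anyone who wants to use smooth optimization. Convolution in $y$ preserves monotonicity, but turns every evaluation of the network into an integral. The \emph{canonical smoothing}, which replaces $\sigma$ by a smooth function in each neuron, has no such cost, but it can destroy monotonicity \cite[Proposition 2.8]{DHP2}. Its effect on states and stationary points was not determined there.

We first show that the difficulty is real and cannot be removed by a better smoothing of $\sigma$. One network representing $\max(0,y)$ defeats all standard smoothings, for an open set of targets (Theorem \ref{thm:nogo}). The network is degenerate by design: for almost every choice of biases, canonical smoothings with slopes in $[0,1]$ have the correct limiting derivatives (Proposition \ref{prop:generic}).

Our main result is a third method, which covers every network. We leave $\N$ unchanged and add a small, fixed, oscillating field to its input:
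\begin{equation}\label{D}\tag{$E_\chi$}
-\Delta y+\N(\cdot,y+\chi)=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\qquad \chi(x):=\delta\,\omega(x_1/\eta).
\end{equation}
Here $\delta,\eta\in(0,1]$, and the \emph{dither} $\omega$ is the Rademacher series \eqref{omega}, which depends on nothing but $m$. The network is still evaluated once per point and keeps all its kinks. Nevertheless the following holds.
\begin{itemize}
\item If $\N$ is Lipschitz and monotone in $y$, the control-to-state map of \eqref{D} is of class $C^\infty$ for all $\delta$ and $\eta$ (Theorem \ref{thm:main}(i)). No H\"older continuous field has this property (Proposition \ref{prop:rough}).
\item Monotonicity of $\N$ and accuracy of its derivatives are not needed. If $\delta$ is small, the uniform error $|\N-f|$ is small compared with $\delta$, and $\eta$ is small enough, then \eqref{D} has a unique solution in the relevant range. It depends smoothly on $u$, with bounds that do not involve $\N$ (Theorem \ref{thm:main}(ii)). This covers trained networks as well as canonical smoothings.
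\item As the parameters vanish at suitable relative rates, stationary points accumulate only at $C$-stationary points of \eqref{P} (Theorem \ref{thm:C}). For scalar ReLU laws with box constraints and nondegenerate data, second-order stationary points accumulate only at strongly stationary points (Theorem \ref{thm:strong}).
\item For a smooth law and $q=2$, a network with uniform error $\eps$ reproduces even the Hessian of the true problem. Near a solution with coercive Hessian there is exactly one stationary point, at distance $O(\eps^{2/3})$ (Corollary \ref{cor:rate}).
\end{itemize}

Several ideas come from elsewhere. Averaging a nonlinearity by a fast signal is classical in feedback control \cite{ZS}. That an irregular path can make the flow of an ODE exactly smooth is the regularization by noise of \cite{CG,GG,HP}. Lemma \ref{lem:avg} follows the dyadic scheme of those works, with an elementary deterministic path whose law is that of Fabius \cite{Fa}. Redundant networks with wrong formal derivatives appear in \cite{BP,DHP2}. The limit passage in adjoint equations goes back to \cite{Ba}, and the use of second-order conditions to improve the limit to \cite{FP}.

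To our knowledge, infinite differentiability has not been obtained before for an elliptic control problem with a nondifferentiable nonlinearity. The second-order theory in \cite{Nhu} rests on an assumption on the level sets of the unknown state, which we do not need for \eqref{D}. Nonmonotone equations with differentiable nonlinearities are studied by other means in \cite{Ve}.

\subsection{Structure of the paper}
Section \ref{sec:relu} fixes the setting and discusses the canonical smoothing. The dither is constructed in Section \ref{sec:dither} and applied to the state equation in Section \ref{sec:state}. Section \ref{sec:stat} identifies the limits of stationary points.

\section{ReLU neural networks and their canonical smoothing}\label{sec:relu}

\subsection{Setting and basic estimates}
Unless stated otherwise, function spaces consist of $\R^m$-valued functions on $\Omega$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ product or its extension by duality. A function $f$ is \emph{monotone} if $(f(x,v)-f(x,\tilde v))\cdot(v-\tilde v)\ge0$ for $x\in\Omega$ and all $v,\tilde v$. We fix an open ball $\mathcal U\subset L^q$ containing $\Cad$.

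Let $K$ be the inverse of $-\Delta$ with zero boundary values. By \cite[Theorems 8.16 and 8.29]{GT} there is $a\in(0,1)$ such that, with $X:=H_0^1\cap C^{0,a}(\overline\Omega)$,
\begin{equation}\label{ell1}
\|K(h+\partial_1\Gamma)\|_X\le C\big(\|h\|_{L^q}+\|\Gamma\|_{L^\infty}\big).
\end{equation}
The Green function of $\Omega$ is dominated by that of a large ball. The usual bootstrap in Lebesgue spaces, followed by \eqref{ell1}, therefore gives
\begin{equation}\label{ell2}
\|z\|_X\le C_\Lambda\big(\|z\|_{L^2}+\|h\|_{L^q}\big)\quad\text{if } z\in H_0^1\text{ and }|\Delta z|\le\Lambda|z|+|h|.
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let $f$ be measurable in $x$, $\Lambda$-Lipschitz in $y$ and monotone, with $f(\cdot,0)\in L^\infty$. Then the state equation has a unique solution $S_f(u)\in H^1_0$. The map $S_f$ is Lipschitz from $L^2$ to $H_0^1$ and from $L^q$ to $X$.
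\item Let $A$ be a measurable matrix field with $|A|\le\Lambda$ and $A\xi\cdot\xi\ge0$ for all $\xi$. Then $I+KA$ is an isomorphism of $X$, and the norm of its inverse is at most $C_\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the Browder--Minty theorem, the energy estimate for the difference of two solutions, and \eqref{ell2}. For (ii), the equation $z+KAz=w$ means that $v=z-w$ solves $-\Delta v+Av=-Aw$. Apply (i) to $f(x,v)=A(x)v$.
\end{proof}

We write $\J_f(u):=J(S_f(u),u)$. As in \cite{DHPV}, a control $\bar u\in\Cad$ with state $\bar y$ is \emph{$C$-stationary} if there are $p\in H_0^1$ and a bounded matrix field $\zeta$ such that
\begin{equation}\label{Cstat}
-\Delta p+\zeta^\top p=\bar y-g,\qquad \langle p+\alpha\bar u,u-\bar u\rangle\ge0\ \ \forall u\in\Cad,\qquad \zeta(x)\in\partial_yf(x,\bar y(x))\ \text{ a.e.}
\end{equation}
Here $\partial_y$ is Clarke's generalized Jacobian \cite{Cl}. For $m=1$, the control is \emph{strongly stationary} if in addition $f_+'p\le\zeta p\le f_-'p$ a.e., where $f'_\pm$ are the one-sided derivatives of $f(x,\cdot)$ at $\bar y(x)$. This implies $B$-stationarity \cite[Proposition 5.7]{DHPV}.

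\subsection{Smoothing the activation function}
A ReLU network is an alternating composition of affine maps and componentwise applications of $\sigma$.

\begin{definition}
A \emph{smoothing} is a family $\sigma_\tau\in C^1(\R)$ such that, as $\tau\downarrow0$, $\sigma_\tau\to\sigma$ uniformly and $\sigma_\tau'\to\sigma'$ locally uniformly on $\R\setminus\{0\}$, with $\sigma'_\tau$ uniformly bounded. The network obtained from $\N$ by using $\sigma_\tau$ in all neurons is denoted by $\N_\tau$.
\end{definition}

This includes softplus, mollification and the smoothings of \cite[Definition 2.4]{DHP2}. By induction over the layers, $\|\N_\tau-\N\|_\infty\le C\|\sigma_\tau-\sigma\|_\infty$, and the $\N_\tau$ are uniformly Lipschitz.

\begin{theorem}\label{thm:nogo}
Let $m=1$, let $\Omega_0\Subset\Omega$ be open and nonempty, and let $\Cad=\{0\le u\le\mathbf 1_{\Omega_0}\}$. There are a ReLU network with two hidden layers that represents $\N(x,y)=\max(0,y)$, and an open ball in $L^\infty$, such that the following holds for all $g$ in this ball.
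\begin{enumerate}
\item The control $u=0$ is the unique global \emph{maximizer} of $\J_\N$ on $\Cad$, and it is not $C$-stationary.
\item For every smoothing and all sufficiently small $\tau$, the smoothed state equation with $u=0$ has at least three solutions, and $(y,u)=(0,0)$ is a strict local \emph{minimizer} of $(P_{\N_\tau})$ in $C(\overline\Omega)\times L^q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda_1<\lambda_2$ be the first two Dirichlet eigenvalues of $\Omega$, let $\phi_1>0$ be a first eigenfunction, and fix $\mu\in(\lambda_1,\lambda_2)$. With input $t=y$, take the first layer
\[
h_0=\sigma(0),\quad h_1=\sigma(t),\quad h_2=\sigma(-t),\quad h_3=\sigma(t+1),\quad h_4=\sigma(-t-1)
\]
and the second layer
\[
z_1=\sigma(h_0-h_1),\quad z_2=\sigma(h_1-h_0),\quad z_3=\sigma(1+h_1),\quad z_4=\sigma(2+h_1-h_2-h_3+h_4).
\]
As functions of $t$, these are $0$, $t^+$, $1+t^+$ and $1$. Put $s=\sigma_\tau'(0)$. After smoothing, their derivatives at $t=0$ are $-s^2$, $s^2$, $s+o(1)$ and $2s-1+o(1)$. Hence
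\[
\widetilde\N:=z_1+z_2-\mu\big[2(z_3-z_2-z_1-1)-(z_4-1)\big]
\]
represents $t^+$, and $\widetilde\N_\tau'(0)\to-\mu$ whatever the values of $s$. Let $\N$ be $\widetilde\N$ minus a parallel copy of $\widetilde\N$ with zero input weights. Then $\N(t)=t^+$, $\N_\tau(0)=0$ and $\mu_\tau:=-\N_\tau'(0)\to\mu$. We consider the targets $g=\beta\phi_1+e$ with $\|e\|_{L^\infty}<1$ and $\beta$ large.

(i) For measurable $\zeta$ with values in $[0,1]$, the maximum principle gives
\[
p_\zeta:=-(-\Delta+\zeta)^{-1}g\le-\frac{\beta\phi_1}{1+\lambda_1}+C .
\]
For large $\beta$ we get $p_\zeta\le-(1+\alpha)$ on $\Omega_0$, which rules out \eqref{Cstat} at $u=0$. For $u\in\Cad$ the state is $y=(-\Delta+1)^{-1}u\ge0$, and $\|y\|^2_{L^2}\le\|u\|_{L^2}^2\le\|u\|_{L^1}$. Taking $\zeta\equiv1$, we obtain
\[
\J_\N(u)-\J_\N(0)=\langle p_1,u\rangle+\tfrac12\|y\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\le-\tfrac{1+\alpha}2\|u\|_{L^1}.
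\]

(ii) Let $\Psi(t)=\int_0^t\N_\tau$. For small $\tau$ we have $\Psi(t)\ge-|t|$, so $\int_\Omega\frac12|\nabla y|^2+\Psi(y^+)\,dx$ has a minimizer in $H_0^1$. This functional is negative at small positive multiples of $\phi_1$, because $\mu_\tau>\lambda_1$. The minimizer is thus nonzero and nonnegative, and it solves the state equation with $u=0$. Using $\Psi(\min(y,0))$ gives a nonzero nonpositive solution, and $y=0$ is a third.

Since $\mu_\tau$ is not an eigenvalue, the implicit function theorem shows that the solutions near $(0,0)$ form a $C^1$ branch $u\mapsto y(u)\in C(\overline\Omega)$. The gradient of $J(y(u),u)$ is $p(u)+\alpha u$, where $-\Delta p+\N_\tau'(y(u))p=y(u)-g$, and $p(u)\in C(\overline\Omega)$ is continuous in $u$. For $\mu_\tau$ near $\mu$ we have
\[
p(0)=-(-\Delta-\mu_\tau)^{-1}g\ge\frac{\beta\phi_1}{\mu_\tau-\lambda_1}-C .
\]
This is at least $2$ on $\Omega_0$ if $\beta$ is large, independently of the smoothing. For small $u\in\Cad$ we conclude that
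\[
J(y(u),u)-J(0,0)=\int_0^1\langle p(tu)+\alpha tu,u\rangle\,dt\ge\|u\|_{L^1}.\qedhere
\]
\end{proof}

Several neurons of this network switch at the same point. The next result shows that such a coincidence is needed. Its mechanism is the linear independence kink qualification of \cite{GW}.

\begin{proposition}\label{prop:generic}
Fix the weight matrices of a ReLU network, and a smoothing with $0\le\sigma_\tau'\le1$. If the vector $b$ of hidden biases avoids a certain finite union of hyperplanes, then for $\xi_\tau\to\xi$ all accumulation points of $D\N_\tau(\xi_\tau)$ lie in the generalized Jacobian $\partial\N(\xi)$.
\end{proposition}

\begin{proof}
A \emph{pattern} $s$ assigns a number $s_i\in\{0,1\}$ to each hidden neuron. Replacing $\sigma$ in neuron $i$ by multiplication with $s_i$ gives an affine network with some Jacobian $D^s$. Its preactivations are $h^s(\xi)=A^s\xi+B^sb$, where $B^s$ is triangular with unit diagonal. For each $s$ and each linearly dependent set of rows of $A^s$, choose $c\ne0$ supported on these rows with $c^\top A^s=0$. We exclude the hyperplanes $c^\top B^sb=0$.

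Let $I$ be the set of neurons whose preactivation vanishes at $\xi$, and let $s$ agree with the signs of all other preactivations. Then $h_i^s(\xi)=0$ for $i\in I$, so the rows of $A^s$ indexed by $I$ are independent. Hence there are points arbitrarily close to $\xi$ at which every $h_i^s$ has the strict sign $2s_i-1$. Near them $\N$ has the Jacobian $D^s$, so $D^s\in\partial\N(\xi)$.

Finally, $D\N_\tau(\xi_\tau)$ is affine in each of the slopes $\sigma_\tau'\in[0,1]$ of the single neurons. For $i\notin I$ these slopes converge to $s_i$. Every accumulation point is therefore a convex combination of such matrices $D^s$.
\end{proof}

This result is qualitative, and it says nothing about degenerate or nonmonotone networks. The rest of the paper makes no assumption on the representation.

\section{The dither}\label{sec:dither}

\subsection{Construction}
Let $r_\nu(t):=(-1)^{\lfloor2^\nu t\rfloor}$, $\nu\ge1$, be the Rademacher functions. The map
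\[
\nu(l,j,i):=m\big(2^{j-1}(2i-1)-1\big)+l
\]
is a bijection from $\{1,\dots,m\}\times\mathbb N\times\mathbb N$ onto $\mathbb N=\{1,2,\dots\}$, and $\nu(l,j,i)\ge2^{j-1}$. We define the $1$-periodic function $\omega:\R\to[-1,1]^m$ by
\begin{equation}\label{omega}
\omega_l:=\sum_{j\ge1}2^{-j}U_{l,j},\qquad U_{l,j}:=\sum_{i\ge1}2^{-i}r_{\nu(l,j,i)},\qquad l=1,\dots,m .
\end{equation}
On $[0,1)$ the $U_{l,j}$ are independent and uniformly distributed in $[-1,1]$. The point of the construction is that the values of $\omega$ remain well spread on very short intervals.

\begin{lemma}\label{lem:law}
Let $I$ be a dyadic interval of length $2^{-n}$, $n\ge0$. Under the normalized Lebesgue measure on $I$, the function $\omega$ has a density $\rho_I\in C_c^\infty(\R^m)$, and
\[
\|\partial^\beta\rho_I\|_{L^1}\le C_k(n+1)^k\qquad\text{for }|\beta|=k .
\]
For $n=0$ the density is an even function $\rho$ that does not depend on $I$. If $m=1$, then $\rho>0$ on $(-1,1)$.
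\end{lemma}

\begin{proof}
On $I$ the functions $r_1,\dots,r_n$ are constant, and the others are independent fair signs. Let $j_0\ge1$ be the least integer with $2^{j_0-1}>n$, so that $2^{j_0}\le4(n+1)$. For $j\ge j_0$ the function $U_{l,j}$ contains none of $r_1,\dots,r_n$. The law of $\omega$ on $I$ thus has the uniform distribution on $[-2^{-j},2^{-j}]$ in coordinate $l$ as a convolution factor, for every $l$ and every $j\ge j_0$.

The derivative of this factor is a measure of total variation $2^j$. We place one derivative on each of the factors $j=j_0,\dots,j_0+\beta_l-1$ in coordinate $l$. This shows that $\partial^\beta\rho_I$ is a measure of total variation at most $(2^{j_0+k})^k$. As $\beta$ is arbitrary, $\rho_I$ is smooth.

For $m=1$ and $n=0$ we have $\omega=\frac12U_{1,1}+\frac12\omega'$, where $\omega'$ is independent of $U_{1,1}$ and has the law of $\omega$, with support $[-1,1]$. So $\rho(s)$ is the probability that $|2s-\omega'|\le1$, which is positive for $|s|<1$.
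\end{proof}

\subsection{Averaging}
After a translation we may assume that $\overline\Omega\subset Q:=(0,R)^d$. Extension by zero embeds $X$ into $E:=C^{0,a}(\overline Q;\R^m)$. From now on $\N:\R^d\times\R^m\to\R^m$ is any function with
\begin{equation}\label{L}
\operatorname{Lip}(\N)+|\N(0,0)|\le L .
\end{equation}
We put $\N^\delta(x,v):=\int\N(x,v+\delta\xi)\rho(\xi)\,d\xi$ and define $f^\delta$ in the same way. These convolutions are used only in the proofs. With $x=(x_1,x')$ and $y\in E$, set
\begin{align*}
G(y)(x)&:=\int_0^{x_1}\N\big((t,x'),\,y(t,x')+\delta\omega(t/\eta)\big)\,dt,\\
\overline G(y)(x)&:=\int_0^{x_1}\N^\delta\big((t,x'),\,y(t,x')\big)\,dt .
\end{align*}
Then $\partial_1G(y)=\N(\cdot,y+\chi)$. The superposition operator itself is not smooth, but this primitive is.

\begin{lemma}\label{lem:avg}
For $\delta,\eta\in(0,1]$, the maps $G,\overline G:E\to L^\infty(Q)$ are of class $C^\infty$. For $k\ge0$ and $\|y\|_E\le M$,
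\begin{equation}\label{avg}
\|D^k(G-\overline G)(y)\|\le C\,L\,\eta^a\delta^{-k},\qquad C=C(k,M,a,m,Q).
\end{equation}
For each $y\in E$ there is a matrix field $\zeta_y$ with $|\zeta_y|\le L$ and $\partial_1(DG(y)z)=\zeta_yz$ for all $z\in E$. If $\N$ is monotone, then $\zeta_y\xi\cdot\xi\ge0$ a.e.\ in $\Omega$ for all $\xi$.
\end{lemma}

\begin{proof}
Let $\mathcal D_n$ be the family of intervals $I=[t_I,t_I+\eta2^{-n})$ with $t_I\in\eta2^{-n}\mathbb Z$. For $I\in\mathcal D_n$ put
\[
\N_I(x,v):=\frac1{|I|}\int_I\N(x,v+\delta\omega(t/\eta))\,dt=\int\N(x,v+\delta\xi)\rho_{I/\eta}(\xi)\,d\xi .
\]
We move all $v$-derivatives onto the density and use Lemma \ref{lem:law}. For $x,\tilde x\in\overline Q$ and $|v|,|\tilde v|\le M$ this gives
\begin{equation}\label{NI}
\begin{aligned}
|D_v^k\N_I(x,v)|&\le CL\delta^{-k}(n+1)^k,\\
|D_v^k\N_I(x,v)-D_v^k\N_I(\tilde x,\tilde v)|&\le CL\delta^{-k}(n+1)^k\big(|x-\tilde x|+|v-\tilde v|\big).
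\end{aligned}
\end{equation}
Omitting $x'$ from the notation, define
\[
G_n(y)(x):=\sum_{I\in\mathcal D_n,\ I\subset[0,x_1)}|I|\,\N_I\big(t_I,y(t_I)\big).
\]
By \eqref{NI}, $G_n\in C^\infty(E;L^\infty(Q))$, and its derivatives are obtained term by term:
\[
D^kG_n(y)[z_1,\dots,z_k](x)=\sum_I|I|\,D_v^k\N_I\big(t_I,y(t_I)\big)[z_1(t_I),\dots,z_k(t_I)].
\]
The first formula for $\N_I$ and \eqref{L} show that $\|G_n(y)-G(y)\|_{L^\infty}\le CL(\eta2^{-n})^a$.

If $I'$ and $I''$ are the left and right halves of $I$, then $|I|\N_I=|I'|\N_{I'}+|I''|\N_{I''}$ and $t_{I'}=t_I$. Hence $(G_{n+1}-G_n)(y)(x)$ equals
\[
\sum_I|I''|\Big(\N_{I''}\big(t_{I''},y(t_{I''})\big)-\N_{I''}\big(t_I,y(t_I)\big)\Big),
\]
plus the term of at most one further interval of $\mathcal D_{n+1}$. We differentiate $k$ times and use \eqref{NI} together with the H\"older continuity of $y,z_1,\dots,z_k$. The lengths of the intervals add up to at most $R$, so
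\begin{equation}\label{tele}
\|D^k(G_{n+1}-G_n)(y)\|\le CL\delta^{-k}(n+2)^k(\eta2^{-n})^a .
\end{equation}
The right-hand side is summable in $n$ for every $k$. All derivatives of $G_n$ thus converge uniformly on bounded sets. Consequently $G$ is of class $C^\infty$, and $\|D^k(G-G_0)(y)\|\le CL\eta^a\delta^{-k}$.

For $I\in\mathcal D_0$ we have $\N_I=\N^\delta$. So $D^kG_0(y)$ is a Riemann sum of mesh $\eta$ for $D^k\overline G(y)$. By \eqref{NI} its error obeys the same bound, which proves \eqref{avg}.

Finally, let $\zeta_n(x):=D_v\N_I(t_I,y(t_I))$ for $x_1\in I\in\mathcal D_n$. Then $|\zeta_n|\le L$, and $DG_n(y)z-\int_0^{x_1}\zeta_nz\,dt\to0$ uniformly for each $z\in E$. Any weak$^*$ accumulation point of $(\zeta_n)$ has the properties claimed for $\zeta_y$.
\end{proof}

If $\N(x,\cdot)$ is differentiable at $y(x)+\chi(x)$ for a.e.\ $x$, then dominated convergence gives
\begin{equation}\label{zeta}
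\zeta_y=D_y\N(\cdot,y+\chi).
\end{equation}
For ReLU networks this is always the case.

\begin{lemma}\label{lem:backprop}
Let $\N$ be a ReLU network and $y\in E$. Then \eqref{zeta} holds. For a.e.\ $x$, its right-hand side is the matrix produced by the formal chain rule, whichever value is assigned to $\sigma'(0)$.
\end{lemma}

\begin{proof}
Let $h(x,v)=c\cdot v+e(x)$ be affine and not identically zero. We claim that $Z:=\{h(\cdot,y+\chi)=0\}$ is a null set. This is clear if $c=0$. Otherwise we apply Lemma \ref{lem:avg} to $(|h|,0,\dots,0)$ in place of $\N$, and call the first component of the primitive $G_h$. By convexity,
\[
\frac{G_h(y+tc)+G_h(y-tc)-2G_h(y)}t\ge2|c|^2\int_0^{x_1}\mathbf 1_Z(s,x')\,ds\qquad(t>0).
\]
The left-hand side tends to zero as $t\downarrow0$, which proves the claim.

Only finitely many affine functions occur as preactivations $h_i^s$ of the patterns of $\N$. For a.e.\ $x$, each of them is therefore nonzero at $(x,y(x)+\chi(x))$ or identically zero. By induction over the layers, each true preactivation is affine near this point, and is there either nonzero or identically zero. In both cases the formal chain rule is correct; compare \cite{BEGJ}.
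\end{proof}

\section{The dithered state equation}\label{sec:state}

Let $M_1:=\sup_{u\in\mathcal U}\|S_f(u)\|_{L^\infty}$ and $\mathcal Y:=\{y:\|y\|_{L^\infty}\le M_1+1\}$. We measure the quality of $\N$ by a number $\eps\ge0$ with
\begin{equation}\label{close}
|\N(x,v)-f(x,v)|\le\eps\qquad\text{for }x\in\Omega,\ |v|\le M_1+2,
\end{equation}
and we put
\[
\vartheta:=\eps+L\eta^a .
\]

\begin{theorem}\label{thm:main}
Let $\N$ satisfy \eqref{L}.
\begin{enumerate}
\item If $\N$ is monotone, then for all $\delta,\eta\in(0,1]$ and $u\in L^q$ the equation \eqref{D} has a unique solution $S(u)\in H_0^1$, and $S\in C^\infty(L^q;X)$.
\item There is $c_0>0$ with the following property. If \eqref{close} holds, $\delta\le c_0$ and $\vartheta\le c_0\delta$, then for $u\in\mathcal U$ the equation \eqref{D} has exactly one solution $S(u)$ in $\mathcal Y$. Moreover $S\in C^\infty(\mathcal U;X)$ and
\begin{equation}\label{bounds}
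\|S(u)-S_f(u)\|_X\le C_0\delta,\qquad\|D^kS(u)\|\le C_k\delta^{1-k}\quad(k\ge1).
\end{equation}
The constants $c_0$ and $C_k$ depend only on $f,\Omega,q,m,\mathcal U$ and $k$. If \eqref{close} holds for all $v$, there is no solution outside $\mathcal Y$.
\item In both cases $\J(u):=J(S(u),u)$ is of class $C^\infty$. With $y=S(u)$, the equations
\[
-\Delta z+\zeta_yz=h,\qquad-\Delta p+\zeta_y^\top p=y-g
\]
are uniquely solvable in $H_0^1$, and $z=DS(u)h$. Furthermore,
\begin{equation}\label{derivs}
\J'(u)h=\langle p+\alpha u,h\rangle,\qquad
\J''(u)[h,h]=\|z\|_{L^2}^2+\alpha\|h\|_{L^2}^2-\big\langle\partial_1D^2G(y)[z,z],p\big\rangle .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Equation \eqref{D} reads $T(y)=Ku$, where $T(y):=y+K\partial_1G(y)$. By \eqref{ell1} and Lemma \ref{lem:avg}, $T\in C^\infty(X;X)$ and $DT(y)=I+K\zeta_y$.

(i) The function $\N(x,v+\chi(x))$ satisfies the hypotheses of Lemma \ref{lem:basic}(i). So there is a unique solution, and it lies in $X$. By Lemma \ref{lem:basic}(ii), $DT(y)$ is invertible, and the inverse function theorem applies.

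(ii) \emph{Step 1: Existence.} Let $c_0\le m^{-1/2}$, so that $|\chi|\le1$. For $y\in\mathcal Y$ the function $e(y):=f(\cdot,y)-\N(\cdot,y+\chi)$ satisfies $\|e(y)\|_{L^\infty}\le C\delta$. Equation \eqref{D} is equivalent to $y=S_f(u+e(y))$, and for small $c_0$ we have
\[
\|S_f(u+e(y))-S_f(u)\|_X\le C_0\delta\le\tfrac12 .
\]
The map $y\mapsto S_f(u+e(y))$ is continuous in $L^2$ and sends $\mathcal Y$ into $\mathcal Y_M:=\mathcal Y\cap\{\|y\|_X\le M\}$, with $M$ independent of $\N$. Schauder's theorem gives a solution. Every solution in $\mathcal Y$ lies in $\mathcal Y_M$ and satisfies the first bound in \eqref{bounds}. If \eqref{close} holds for all $v$, the bound on $e(y)$ holds for all $y$, so every solution lies in $\mathcal Y$.

\emph{Step 2: Comparison with a monotone operator.} Put $T^\delta(y):=y+Kf^\delta(\cdot,y)$. By \eqref{close}, $|D_v^k(\N^\delta-f^\delta)|\le C_k\eps\delta^{-k}$ for $x\in\Omega$ and $|v|\le M_1+1$. Together with \eqref{avg}, this gives for $y\in\mathcal Y_M$
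\begin{equation}\label{key}
\|D^k(T-T^\delta)(y)\|\le C_k\vartheta\delta^{-k}\qquad(k\ge0).
\end{equation}
Since $f$ is Lipschitz, $\|D^kT^\delta(y)\|\le C_k\delta^{1-k}$ for $k\ge1$. Moreover $DT^\delta(y)=I+KA_y$, where $A_y:=D_vf^\delta(\cdot,y)$ satisfies the hypotheses of Lemma \ref{lem:basic}(ii) with $\Lambda=\operatorname{Lip}(f)$. These hypotheses are preserved by averaging. If $c_0$ is small, it follows that
\[
\int_0^1DT\big(y_0+t(y_1-y_0)\big)\,dt,\qquad y_0,y_1\in\mathcal Y_M,
\]
is invertible, with a uniformly bounded inverse.

\emph{Step 3: Conclusion.} Applying Step 2 to two solutions $y_0,y_1$ proves uniqueness. Applying it to $y_0=y_1=S(u)$, and noting that $\|S(u)\|_{L^\infty}\le M_1+\frac12$, we get from the inverse function theorem that $S$ is smooth and $\|DS\|\le C_1$.

Now differentiate $T(S(u))=Ku$ exactly $k\ge2$ times. This expresses $-DT\,D^kS$ as a sum of terms $D^jT[D^{k_1}S,\dots,D^{k_j}S]$ with $j\ge2$ and $k_1+\dots+k_j=k$. By induction each term is bounded by $C\delta^{1-j}\delta^{j-k}$. This completes the proof of \eqref{bounds}.

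(iii) In case (i) the operator $-\Delta+\zeta_y$ is coercive by Lemma \ref{lem:avg}. In case (ii) we apply \eqref{avg} with $k=1$ to constant directions. This yields $\zeta_y=A_y+B+\partial_1\Gamma$ with $\|B\|_{L^\infty}+\|\Gamma\|_{L^\infty}\le C\vartheta/\delta$. Integration by parts gives
\begin{equation}\label{form}
|\langle(\zeta_y-A_y)z,w\rangle|\le C\frac\vartheta\delta\|z\|_{H_0^1}\|w\|_{H_0^1}\qquad(z,w\in H^1_0).
\end{equation}
So $-\Delta+\zeta_y$ is uniformly coercive if $c_0$ is small.

Differentiating the state equation shows that $z=DS(u)h$ solves the linearized equation. It also shows that $w=D^2S(u)[h,h]$ solves $-\Delta w+\zeta_yw=-\partial_1D^2G(y)[z,z]$. Testing both equations with $p$ gives \eqref{derivs}.
\end{proof}

For a scalar monotone ReLU network, the nonlinearity of \eqref{D} still satisfies the assumptions $(A_1)$--$(A_4)$ of \cite{DHPV}, and for each $x$ it is a translate of $\N(x,\cdot)$. Smoothness is produced entirely by the irregularity of $\chi$, and this irregularity is necessary.

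\begin{proposition}\label{prop:rough}
Let $m=1$ and $\N(y)=(y-2)^+$. If the shift in \eqref{D} is any $\chi\in C^{0,\gamma}(\overline\Omega)$ with $|\chi|\le1$ and $\gamma\in(0,1]$, then $S:L^q\to L^\infty$ is not of class $C^k$ for $k\ge1+d/\gamma$.
\end{proposition}

\begin{proof}
Take $0\le\psi\in C_c^\infty(\Omega)$ with $\psi\ne0$. Let $t_0>0$ be the largest number with $t_0\psi+\chi\le2$. Equality holds at some $x_0$ with $\psi(x_0)>0$. The function
\[
w(t):=S\big(-(t_0+t)\Delta\psi\big)-(t_0+t)\psi
\]
vanishes for $t\le0$. If $S$ were of class $C^k$, then $\|w(t)\|_{L^\infty}=o(t^k)$ as $t\downarrow0$, and so
\[
\big\langle\N\big((t_0+t)\psi+w(t)+\chi\big),\psi\big\rangle=\langle w(t),\Delta\psi\rangle=o(t^k).
\]
The integrand on the left is nonnegative, and it is at least $ct$ on a ball of radius $ct^{1/\gamma}$ around $x_0$. The left-hand side is thus at least $ct^{1+d/\gamma}$, a contradiction.
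\end{proof}

\section{Optimality systems (limits of stationary points)}\label{sec:stat}

In this section $\N_n$ is a sequence satisfying \eqref{L} and \eqref{close} with constants $L_n$ and $\eps_n$. The dither parameters satisfy
\begin{equation}\label{rule}
\delta_n\to0,\qquad\vartheta_n:=\eps_n+L_n\eta_n^a=o(\delta_n).
\end{equation}
Such parameters exist whenever $\eps_n\to0$. The main examples are $\N_n=f$, arbitrary smoothings of a monotone network $f$, and networks trained on the values of $f$ alone. In particular, the network of Theorem \ref{thm:nogo} is admitted.

For large $n$, Theorem \ref{thm:main}(ii) defines $S_n$ and $\J_n$. The set $S_n(\Cad)$ is bounded in $X$. By uniqueness, $S_n$ therefore maps weakly convergent sequences in $\Cad$ to uniformly convergent ones. Hence $\J_n$ has a minimizer on $\Cad$. Every local minimizer satisfies the stationarity conditions required in the next two theorems.

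\medskip
\textbf{$C$-stationarity.} We begin with first-order points, which may be inexact.

\begin{theorem}\label{thm:C}
Assume \eqref{rule}. Let $u_n\in\Cad$ satisfy $\J_n'(u_n)(u-u_n)\ge-e_n$ for all $u\in\Cad$, where $e_n\to0$. Then $(u_n)$ is relatively compact in $L^2$, and each accumulation point is $C$-stationary for \eqref{P}.
\end{theorem}

\begin{proof}
Let $y_n$ and $p_n$ be the states and adjoint states, and put $A_n:=D_vf^{\delta_n}(\cdot,y_n)$. By \eqref{form}, $(p_n)$ is bounded in $H_0^1$. Any subsequence has a further subsequence along which
\[
u_n\rightharpoonup\bar u\in\Cad\text{ in }L^q,\qquad p_n\rightharpoonup p\text{ in }H_0^1,\qquad p_n\to p\text{ in }L^2,\qquad A_n\overset*\rightharpoonup\zeta\text{ in }L^\infty .
\]
The variational inequality with $u=\bar u$ gives
\[
\alpha\|u_n-\bar u\|_{L^2}^2\le e_n+\langle p_n+\alpha\bar u,\bar u-u_n\rangle\to0 .
\]
Hence the variational inequality passes to the limit. By \eqref{bounds} and Lemma \ref{lem:basic}, $y_n\to\bar y:=S_f(\bar u)$ in $H_0^1$. The convergence is also uniform, because $(y_n)$ is bounded in $X$. For $w\in C_c^\infty(\Omega)$, \eqref{form} gives
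\[
\langle\nabla p_n,\nabla w\rangle+\langle A_nw,p_n\rangle=\langle y_n-g,w\rangle+O(\vartheta_n/\delta_n).
\]
In the limit we obtain the adjoint equation in \eqref{Cstat}.

For each $x$ we have
\[
A_n(x)=\int D_yf\big(x,y_n(x)+\delta_n\xi\big)\rho(\xi)\,d\xi .
\]
The generalized Jacobian is upper semicontinuous with compact convex values \cite[Proposition 2.6.2]{Cl}. So the distance of $A_n(x)$ from $\partial_yf(x,\bar y(x))$ tends to zero. By Mazur's lemma, convex combinations of the tails of $(A_n)$ converge to $\zeta$ a.e. This proves the inclusion in \eqref{Cstat}.
\end{proof}

\textbf{Strong stationarity.} Since $\J_n$ is twice differentiable, classical second-order conditions are available. We call $u_n\in\Cad$ \emph{second-order stationary} if $\J_n'(u_n)(u-u_n)\ge0$ for all $u\in\Cad$, and $\J_n''(u_n)[h,h]\ge0$ whenever $u_n\pm th\in\Cad$ for small $t>0$.

Let $m=1$ and let $f$ be a monotone ReLU network. It is affine on the chambers of a finite arrangement of hyperplanes in $\R^{d+1}$. The nonvertical hyperplanes are graphs of affine functions $\ell$. We remove from $\R^d$ the projections of the vertical hyperplanes and the points where two of the functions $\ell$ agree. Up to a null set, this splits $\Omega$ into finitely many open cells $D$. Over each cell, near the graph of each $\ell$,
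\begin{equation}\label{kink}
f(x,v)=b(x)+k_-(v-\ell(x))+\kappa\,(v-\ell(x))^+,\qquad\kappa:=k_+-k_-,
\end{equation}
with an affine function $b$ and constants $k_\pm$. If $\kappa\ne0$, we call $(D,\ell)$ a \emph{kink}.

\begin{assumption}\label{ass}
We have $m=1$, $f$ is a monotone ReLU network, $g\in L^q$, and $\Cad=\{u_a\le u\le u_b\}$ with $u_a<u_b$ in $C(\overline\Omega)$. For each kink, the functions
\[
b-u_a,\qquad b-u_b,\qquad g-\ell-\alpha k_+b,\qquad g-\ell-\alpha k_-b
\]
are nonzero a.e.\ in $D$.
\end{assumption}

The last condition involves only the data. It holds after adding to each of $u_a$, $u_b$ and $g$ any constant outside a countable set, since at most countably many level sets of a function have positive measure.

\begin{theorem}\label{thm:strong}
Let Assumption \ref{ass} hold. Suppose that $(L_n)$ is bounded, $\delta_n\to0$ and $\vartheta_n=O(\delta_n^2)$. Then every $L^2$ accumulation point of a sequence of second-order stationary points $u_n$ is strongly stationary, and hence $B$-stationary, for \eqref{P}.
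\end{theorem}

\begin{proof}
We keep the subsequence and the notation of the previous proof. By \eqref{ell2}, $(p_n)$ is bounded in $X$, so $p_n\to p$ uniformly. The controls $u_n$ and $\bar u$ are the pointwise projections of $-p_n/\alpha$ and $-p/\alpha$ onto $[u_a,u_b]$. In view of \eqref{Cstat}, it suffices to show for each kink that $\kappa p\le0$ a.e.\ on $Z:=\{x\in D:\bar y(x)=\ell(x)\}$.

\emph{Step 1.} The Laplacian of an $H^2_{loc}$ function vanishes a.e.\ on its zero set. Applying this to $\bar y-\ell$ gives $\bar u=b$ a.e.\ on $Z$. By Assumption \ref{ass} the bounds are inactive a.e.\ on $Z$, so $p+\alpha b=0$ there. In the same way $\Delta p=0$ a.e.\ on $Z$, and the adjoint equation becomes $\alpha b\zeta=g-\ell$. Using Assumption \ref{ass} again, we find that
\begin{equation}\label{between}
\zeta\text{ lies strictly between }k_-\text{ and }k_+\text{ a.e.\ on }Z .
\end{equation}

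\emph{Step 2.} Suppose that $\kappa p>0$ on a subset of $Z$ of positive measure. Choose a density point in this subset at which the bounds are inactive, and a small ball $B\Subset D$ around it. For large $n$, the following holds on $B$: we have $\kappa p_n\ge c>0$, the control $u_n$ stays away from the bounds, and \eqref{kink} is valid for $|v-y_n(x)|\le\delta_n$. Put $s_n:=(y_n-\ell)/\delta_n$ and $\Phi(s):=\int_{-\infty}^s\rho$. Then on $B$
\[
A_n=k_-+\kappa\Phi(s_n),\qquad D_v^2f^{\delta_n}(\cdot,y_n)=\kappa\,\delta_n^{-1}\rho(s_n).
\]
Let $\phi\in C_c^\infty(B)$ equal $1$ on a smaller concentric ball $B'$. The directions $h_n:=-\Delta\phi+\zeta_{y_n}\phi$ are supported in $B$ and uniformly bounded, and $DS_n(u_n)h_n=\phi$. From \eqref{derivs}, \eqref{avg} and \eqref{close} we get
\[
0\le\J_n''(u_n)[h_n,h_n]\le C+C\vartheta_n\delta_n^{-2}-\int_B\kappa p_n\,\delta_n^{-1}\rho(s_n)\phi^2\,dx .
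\]
Therefore
\begin{equation}\label{occ}
\int_{B'}\rho(s_n)\,dx\le C\delta_n .
\end{equation}

\emph{Step 3.} The functions $y_n$ and $\Delta y_n$ are uniformly bounded, so $\nabla y_n$ is uniformly bounded on $B'$. We have $\nabla A_n=\kappa\delta_n^{-1}\rho(s_n)\nabla(y_n-\ell)$. By \eqref{occ}, $(A_n)$ is thus bounded in $W^{1,1}(B')$, and a subsequence converges to $\zeta$ a.e.\ in $B'$.

By \eqref{between} and Lemma \ref{lem:law}, for a.e.\ $x\in Z\cap B'$ the numbers $s_n(x)$ then converge to a point of $(-1,1)$. So $\rho(s_n(x))$ has a positive limit. As $Z\cap B'$ has positive measure, Fatou's lemma contradicts \eqref{occ}.
\end{proof}

\textbf{Smooth laws.} The second derivative of a ReLU network vanishes wherever it exists. After dithering, such a network nevertheless reproduces the Hessian of the true problem, even if only its values are accurate.

\begin{corollary}\label{cor:rate}
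Let $q=2$, so that $d\le3$. Suppose that $D_y^2f$ exists, is bounded, and is Lipschitz in $y$ uniformly in $x$. Let $\bar u$ be a stationary point of \eqref{P} at which $\J_f''(\bar u)$ is coercive on $L^2$. Then there are $r,\eps_0,C>0$, independent of $\N$, with the following property. If $\N$ satisfies \eqref{L} and \eqref{close} with $0<\eps\le\eps_0$, and if $\delta=\eps^{1/3}$ and $L\eta^a\le\eps$, then
\[
\|\J'-\J_f'\|\le C\eps^{2/3},\qquad\|\J''-\J_f''\|\le C\eps^{1/3}\qquad\text{on }\mathcal U .
\]
Moreover, $\J$ has exactly one stationary point $u_\N\in\Cad$ with $\|u_\N-\bar u\|_{L^2}<r$. It is a strict local minimizer, and $\|u_\N-\bar u\|_{L^2}\le C\eps^{2/3}$.
\end{corollary}

\begin{proof}
Since $\rho$ is even, Taylor's formula gives $|f^\delta-f|+|D_y(f^\delta-f)|\le C\delta^2$ and $|D_y^2(f^\delta-f)|\le C\delta$. Put $T_f(y):=y+Kf(\cdot,y)$. By \eqref{key} and $\vartheta\le2\delta^3$, the map $T-T_f$ and its first derivative are $O(\delta^2)$ on $\mathcal Y_M$, and its second derivative is $O(\delta)$.

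The first two derivatives of $T_f$ are Lipschitz, and averages of $DT_f$ are uniformly invertible by Lemma \ref{lem:basic}(ii). The identity $T(S(u))=Ku=T_f(S_f(u))$ and its first two derivatives thus give the same orders for $S-S_f$. Hence they hold for $\J-\J_f$.

For small $r$ and $\eps_0$, the function $\J$ is consequently strongly convex, with a fixed modulus $\gamma>0$, on $\{u\in\Cad:\|u-\bar u\|_{L^2}\le r\}$. Let $u_\N$ be its minimizer on this set. The variational inequalities for $u_\N$ and $\bar u$ yield
\[
\gamma\|u_\N-\bar u\|_{L^2}^2\le\big(\J'(u_\N)-\J'(\bar u)\big)(u_\N-\bar u)\le\big(\J_f'(\bar u)-\J'(\bar u)\big)(u_\N-\bar u).
\]
This is the error bound. For small $\eps_0$ it shows that the ball constraint is inactive. Uniqueness follows from strong convexity.
\end{proof}

\begin{remark}[Finitely many shifts]
If the activation is smoothed as well, a finite table of shifts is enough for the first-order theory. Suppose that $D_y\N$ is Lipschitz in $(x,y)$ with constant $L'$. Replace $\omega$ by a $1$-periodic step function with values in $[-1,1]^m$ whose law has $1$-Wasserstein distance at most $w$ from $\rho$. Then $G$ is of class $C^1$. Freezing $x$, $y$ and the direction on each period gives
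\[
\|D(G-\overline G)(y)\|\le C\big((L+L')\eta^a+L'\delta w\big).
\]
The proofs of existence, uniqueness and $C^1$ regularity in Theorem \ref{thm:main}(ii), and the proof of Theorem \ref{thm:C}, use \eqref{avg} only for $k=1$. These statements therefore remain true with $\vartheta/\delta$ replaced by $\eps/\delta+(L+L')\eta^a+L'\delta w$.
\end{remark}

\section{Conclusion}

No standard smoothing of the activation function is reliable for all ReLU networks, but none is needed to obtain a smooth control problem. A single explicit shift of the network input gives an infinitely differentiable control-to-state map for every monotone Lipschitz nonlinearity. With suitable parameters it also absorbs uniform errors due to training or canonical smoothing. Its limits are $C$-stationary, and under the assumptions of Theorem \ref{thm:strong} they are strongly stationary.

We have not analyzed discretization. For an unsmoothed network, a fixed quadrature rule sees the kinks again. How finely the dither has to be resolved to retain these properties approximately remains an open question.

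\end{document}
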